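\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
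\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Spectrum-Adaptive Stochastic PCA Algorithm:\\ From $1/\mathrm{gap}^2$ Down to $1/\sqrt{\mathrm{gap}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced algorithms find the leading principal component in time
proportional to the input size plus the cost of about $\rho/g^2$ stochastic
updates, where $\rho$ is the stable rank and $g$ the relative eigengap. We
reduce the number of updates, up to logarithmic factors, to
$g^{-1/2}\sum_i (s_i/s_1)(g+1-s_i/s_1)^{-3/2}$, where $s_i$ are the
eigenvalues of the covariance matrix. This never exceeds $\rho/g^2$, and is of
that order only if a constant fraction of the trace lies within a few
eigengaps of $s_1$. For spectra with a square-root edge it is $\rho/\sqrt g$ up
to a logarithm, so the gap dependence of the Lanczos method is attained in a
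term that is added to the input size. The algorithm starts from a random point,
converges exponentially fast, and needs no spectral information besides a lower
bound on the gap. It combines momentum of fractional order with sampling
probabilities taken from the $3/2$ power of a resolvent.
\end{abstract}

\section{Introduction}

Let $X\in\reals^{d\times n}$ have columns $\bx_1,\ldots,\bx_n$ and $N$ non-zero
entries. We study the time needed to solve
\[
\max_{\bw:\norm{\bw}=1}\bw^\top A\bw,\qquad A=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top,
\]
which is the basic step of principal component analysis (PCA) and of the
singular value decomposition. Write $s_1>s_2\geq\ldots\geq s_d$ for the
eigenvalues of $A$ and $\bv_1$ for its leading unit eigenvector. The task is to
return a unit vector $\bw$ with $\inner{\bw,\bv_1}^2\geq1-\epsilon$. Runtimes
are usually expressed through the eigengap $\lambda=s_1-s_2$, the relative gap
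$g=\lambda/s_1$, and the stable rank $\rho=\tr(A)/s_1\leq d$. In this section
we omit logarithmic factors, including $\log(1/\epsilon)$.

Power iterations take time $N/g$, and the Lanczos method takes time
$N/\sqrt g$. Methods based on sampling alone, from Oja's rule \cite{oja} to
recent sublinear algorithms \cite{bmr}, avoid repeated passes over the data but
pay polynomially in $1/\epsilon$. Shamir \cite{shamir15} showed that the
variance reduction technique of \cite{jz} separates the data size from the gap
while keeping exponential convergence. His main theorem states that if
$\max_i\norm{\bx_i}^2\leq r$, and the initial vector has inner product at least
$1/\sqrt2$ with $\bv_1$, then the VR-PCA algorithm runs in time
\begin{equation}\label{eq:shamir}
d_s\left(n+r^2/\lambda^2\right),\qquad d_s=N/n.
\end{equation}
He asked whether $1/\lambda^2$ can be lowered to $1/\lambda$.

Later work removed the warm start \cite{shamir16,garber} and reduced the
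factor in front of the squared inverse gap. Garber et al.\ \cite{garber}
obtained the runtimes
\begin{equation}\label{eq:known}
N+\nu_0\cdot\frac{\rho}{g^2}
\qquad\text{and}\qquad
N+\frac{N^{3/4}(\nu_0\rho)^{1/4}}{\sqrt g}
\end{equation}
by shift-and-invert preconditioning. Here $\nu_0$ is the dimension $d$, or the
largest number $d_{\max}$ of non-zeros in a data point. Gupta and Sidford
\cite{gs} showed that if $\norm{\bx_i}_1^2\leq d_{\rm num}\norm{\bx_i}^2$ for
all $i$, one may take $\nu_0=d_{\rm num}+\sqrt{d_{\rm num}\rho}$.\footnote{They
also give a refinement for data points of unequal numerical sparsity. Our
comparisons refer to the uniform version.} To our knowledge these are the best
published bounds for stochastic methods of this kind. All of them treat the
spectrum as if every eigenvalue were as close to $s_1$ as $s_2$ is.

We give an algorithm that pays for each eigenvalue according to its own
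distance from the top. Let $\Delta_i=1-s_i/s_1$, and for $\gamma>0$ define
\begin{equation}\label{eq:K}
K(\gamma)=\frac{1}{\sqrt\gamma}\sum_{i=1}^d\frac{s_i/s_1}{(\gamma+\Delta_i)^{3/2}}.
\end{equation}
The runtime is
\[
N+\nu K(g),\qquad\text{and more generally}\qquad
\min_{\gamma\in[g,1]}\sqrt{\gamma/g}\;\big(N+\nu K(\gamma)\big),
\]
where the cost $\nu$ of one update is $\Ocal(\min\{\nu_0,\rho\})$ for each of
the above choices of $\nu_0$. The gain over $\rho/g^2$ can be read from the
identity
\[
K(g)=\frac{\rho}{g^2}\cdot\sum_{i=1}^d\frac{s_i}{\tr(A)}\left(1+\frac{s_1-s_i}{\lambda}\right)^{-3/2}.
\]
The sum is at most $1$, and can be as small as $g^{3/2}$. The latter happens
when the eigenvalue density vanishes like a square root at the top of the
spectrum, which is the shape of the Marchenko--Pastur edge. The runtime is then
$N+\nu\rho/\sqrt g$, which is better than the rate Shamir asked about.

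Several ingredients come from earlier work. The outer loop is the
shift-and-invert scheme of \cite{garber}, accelerated as in \cite{frostig,lin}.
Momentum whose transfer function has a fractional power singularity, and the
use of Parseval's identity to measure its response to noise, are due to
Yarotsky \cite{yarotsky}, who studied asymptotic rates of SGD for least squares
with power-law spectra. Randomly sparsified iterates appear in \cite{ww,bt},
and the exact treatment of the largest entries of each data point in \cite{gs}.
We estimate sampling probabilities by random projections \cite{ss} along a
chain of shifts, as in \cite{klmms}. What we add is a solver in which the
fractional momentum is itself sampled, with a distribution matched to its noise
response, and a finite-time analysis that holds for every data matrix.

\section{Algorithm and Analysis}

We work in dimension $D=d+n$ with the symmetric matrix
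\[
S=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
\]
Its non-zero eigenvalues are $\pm\sigma_i$, where $\sigma_i=\sqrt{ns_i}$ ranges
over the non-zero singular values of $X$. Its leading eigenvector is
$\bv=(\bv_1,\bu_1)/\sqrt2$, where $\bu_1=X^\top\bv_1/\sigma_1$. Let $X^{[J]}$
be obtained by keeping the $J$ entries of largest magnitude in each column of
$X$ and setting the others to zero. The decomposition
$X=X^{[J]}+(X-X^{[J]})$ induces a decomposition $S=S'+S''$. Define
\begin{equation}\label{eq:nu}
\nu=\min_{J\geq0}\left\{1+J+\norm{X-X^{[J]}}_F^2/\sigma_1^2\right\}.
\end{equation}

The main task is to solve $(I-M)\by=\bb$, where $M=S/\mu$ for a shift
$\mu>\sigma_1$. Put $M'=S'/\mu$ and $M''=S''/\mu$. Given $\kappa\in(0,1)$ with
$\norm{M}\leq1-\kappa$, define weights $k_\tau$ by
\begin{equation}\label{eq:weights}
k(z)=\sum_{\tau\geq1}k_\tau z^\tau=1-\left(\frac{2(1-z)}{2-z}\right)^{\alpha},
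\qquad \alpha=2-\frac1L,\qquad L=2+\log\frac1\kappa,
\end{equation}
and let $\bar k_t=k_1+\ldots+k_t$, with $\bar k_0=0$. Algorithm \ref{alg:epoch}
describes one \emph{epoch} of the solver. We call an execution of its inner
loop an \emph{update}.

\begin{algorithm}[H]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}
\STATE \textbf{Parameters:} Positive integers $T,m,q$; probabilities $p_1,\ldots,p_D>0$
\STATE \textbf{Input:} $M=M'+M''$ and $\bb\in\reals^D$
\STATE Compute $M\bb$
\FOR{$t=0,\ldots,T-1$}
 \FOR{$j=1,\ldots,m$, independently}
  \STATE Draw a lag $\tau\in\{1,\ldots,t\}$ with probability $|k_\tau|/3$ (no lag with the remaining probability)
  \STATE Let $\tilde\bh$ be the mean of $q$ independent uniform draws from $\ba_{t-\tau,1},\ldots,\ba_{t-\tau,m}$
  \STATE Let $\bff=\bar k_tM\bb+3\operatorname{sign}(k_\tau)\big(M'\bh_{t-\tau}+M''\tilde\bh\big)$, or $\bff=\bar k_tM\bb$ if there is no lag
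  \STATE Draw $i\sim p$, evaluate only the coordinate $f_i$, and set $\ba_{t,j}=(f_i/p_i)\,\be_i$
 \ENDFOR
 \STATE $\bh_t=\frac1m\sum_{j=1}^m\ba_{t,j}$
\ENDFOR
\STATE Return $\bar\by=\frac1T\sum_{t=0}^{T-1}\bar k_{T-1-t}\,(\bb+\bh_t)$
\end{algorithmic}
\end{algorithm}

The output is the average over $t<T$ of the vectors
$\by_t=\sum_{\tau=1}^tk_\tau(\bb+\bh_{t-\tau})$, which are never formed. Each
$\ba_{t,j}$ is an unbiased estimate of $M\by_t$ with one non-zero coordinate.
Thus, with the zero-mean noise $\bxi_t=\bh_t-M\by_t$,
\begin{equation}\label{eq:rec}
\by_t=\sum_{\tau=1}^tk_\tau\left(\bb+M\by_{t-\tau}+\bxi_{t-\tau}\right).
\end{equation}
To see why we use these weights, compare them with $k(z)=z$, the plain
fixed-point iteration. That iteration needs about $1/\kappa$ steps, and it
amplifies the variance of the noise by about $1/(1-x)$ along an eigenvector of
$M$ with eigenvalue $x\geq0$. The batch size $m$ has to offset this
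amplification, so the contribution of that direction to the number of updates
scales as the product $\kappa^{-1}(1-x)^{-1}$. With \eqref{eq:weights}, the two
factors become $\kappa^{-1/2}$ and $(1-x)^{-3/2}$, up to logarithms. The product
is unchanged at $x=1-\kappa$ and is smaller everywhere else. To benefit from
this on arbitrary data, $p$ must follow the diagonal of $M^2(I-M)^{-3/2}$.
Algorithm \ref{alg:main} learns this diagonal while moving the shift towards
$\sigma_1$. Its accuracies and iteration counts are specified in the proof.

\begin{algorithm}[H]
\caption{Leading eigenvector}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} $0<g\leq\gamma\leq1$
\STATE Rescale $X$ so that $\sigma_1\in[1/2,1]$, and set $\mu_0=2$
\FOR{$j=0,1,\ldots$}
 \IF{$\hat\beta_l>\gamma/48$ for all $l<j$}
  \STATE Build a solver for $\mu_jI-S$ from Algorithm \ref{alg:epoch} and the earlier estimates (\lemref{lem:solver})
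 \ELSE
  \STATE Build it by accelerating the last solver of the first kind (\lemref{lem:accel})
 \ENDIF
 \STATE Find $\hat\beta_j\in[\frac14,\frac12]\cdot(\mu_j-\sigma_1)$ and estimate the diagonal of $S^2(\mu_jI-S)^{-2}$ (\lemref{lem:estimate})
 \STATE If $\hat\beta_j\leq g/48$, leave the loop. Otherwise set $\mu_{j+1}=\mu_j-\hat\beta_j$
\ENDFOR
\STATE Draw a uniformly random unit vector $\bw\in\reals^D$
\STATE Repeatedly add to $\bw$ the output of the last solver on $S\bw-(\bw^\top S\bw)\bw$, and normalize
\STATE Return the first $d$ coordinates of $\bw$, normalized
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:nu}
Taking $J=0$ or $J=d_{\max}$ in \eqref{eq:nu} gives
$\nu\leq1+\min\{\rho,d_{\max}\}$. Also, the entries of a vector $\bx$ other
than its $J$ largest have magnitude at most $\norm{\bx}_1/J$, so their squares
sum to at most $\norm{\bx}_1^2/J$. Hence $\nu\leq2+2\sqrt{d_{\rm num}\rho}$.
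\end{remark}

\begin{remark}
The matrix is given as a list of its non-zero entries. We count arithmetic
operations on reals, and draws of uniform or Gaussian variables, at unit cost.
The notation $\Ot$ hides a fixed power of $\log(2N/(g\delta))$, where $\delta$
is the failure probability. It hides no dependence on $\epsilon$.
\end{remark}

From now on, $g$ may be any known lower bound on the relative gap.

\begin{theorem}\label{thm:main}
There is an algorithm which, given $X$, a number $0<g\leq(s_1-s_2)/s_1$, and
$\epsilon,\delta\in(0,1)$, has the following guarantee. With probability at
least $1-\delta$, it returns a unit vector $\bw$ with
$\inner{\bw,\bv_1}^2\geq1-\epsilon$ in time
\begin{equation}\label{eq:main}
\Ot\left(\min_{\gamma\in[g,1]}\sqrt{\frac\gamma g}\;\big(N+\nu K(\gamma)\big)\,\log\frac2\epsilon\right),
\end{equation}
with $K$ and $\nu$ as in \eqref{eq:K} and \eqref{eq:nu}. In particular, the
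time is $\Ot\big((N+\nu K(g))\log(2/\epsilon)\big)$.
\end{theorem}

The earlier bounds follow, up to logarithmic factors, from the crude estimate
$K(\gamma)\leq\rho/\gamma^2$. Take $g=\lambda/s_1$. Since $\nu\leq2\rho$ and
$\tr(A)\leq r$, we have $\nu K(g)\leq2r^2/\lambda^2$, which covers
\eqref{eq:shamir}. By Remark \ref{rem:nu}, the choice $\gamma=g$ covers the
first bound in \eqref{eq:known}. The choice
$\gamma=\max\{g,\sqrt{\nu\rho/N}\}$ covers the second when $\nu\rho\leq N$.
When $\nu\rho>N$, that bound is no better than the one for the Lanczos method.

The improvement is polynomial as soon as the eigenvalues thin out at any
polynomial rate near the top.

\begin{corollary}\label{cor:density}
Fix $C,a>0$, and let $g=\lambda/s_1$. Suppose that
$|\{i\geq2:\Delta_i\leq t\}|\leq C\rho\,t^a$ for all $t\in(0,1/2]$. Then the
runtime in \thmref{thm:main} is
\[
\Ot\left(\left(N+\frac{\nu\rho}{g^{\max\{2-a,\,1/2\}}}\right)\log\frac2\epsilon\right).
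\]
\end{corollary}
\begin{proof}
The indices with $\Delta_i>1/2$ contribute $\Ocal(\rho/\sqrt g)$ to $K(g)$. For
each power of two $t\in[g,1/2]$, those with $\Delta_i\in(t/2,t]$ contribute
$\Ocal(\rho\,t^{a-3/2}/\sqrt g)$. The index $i=1$ contributes $g^{-2}$. This is
at most $4$ if $g>1/2$. Otherwise the assumption at $t=g$ gives
$g^{-2}\leq C\rho g^{a-2}$.
\end{proof}

For $a=1$ the runtime is at most $\Ot(d(n+r/\lambda)\log(2/\epsilon))$, and for
$a=3/2$ the dependence on the gap falls to $1/\sqrt g$. The algorithm is not
told $a$ or $C$. As an example, take dense data with $d_{\rm num}=\Theta(d)$
and $\Delta_i=((i-1)/d)^{2/3}$, so that $\rho=\Theta(d)$ and $g=d^{-2/3}$. Our
runtime is nearly linear in $nd$ once $n\geq d^{4/3}$, whereas
\eqref{eq:known} requires $n\geq d^{7/3}$. At $n=d^{4/3}$, the better bound in
\eqref{eq:known} is larger than ours by a factor of $d^{1/4}$, and the Lanczos
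bound by a factor of $d^{1/3}$, up to logarithms.

\section{Proof of \thmref{thm:main}}

We adopt the following conventions.
\begin{itemize}
\item The letter $c$ stands for positive numerical constants that may differ
between occurrences. Every call to a randomized procedure uses fresh
randomness. We put $\delta'=c\delta/\log^2(4/g)$ for a small $c$.
\item Zero rows and columns of $X$ are deleted, so $D\leq2N$.
\item We assume $\sigma_1\in[1/2,1]$. This can be arranged in time $\Ot(N)$
with probability $1-\delta'$: for a standard Gaussian $\bw$ and
$l=\lceil c\log(D/\delta')\rceil$, the number $\norm{S^l\bw}^{1/l}$ is within a
factor $\sqrt2$ of $\sigma_1$, as in the proof of \lemref{lem:estimate}. Under
this scaling, $\sigma_1-\sigma_i\geq\sigma_1\Delta_i/2\geq\Delta_i/4$.
\item A \emph{shift} is a number $\mu\leq2$ with $\beta:=\mu-\sigma_1\geq g/48$.
We write $R_\mu=(\mu I-S)^{-1}$ and $P_\mu=S^2R_\mu^{3/2}$. Then
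$\norm{R_\mu}=1/\beta$, and
\begin{equation}\label{eq:trace}
c\leq\tr(P_\mu)\leq2\sum_i\frac{\sigma_i^2}{(\beta+\Delta_i/4)^{3/2}}\leq16\sqrt\beta\,K(\beta).
\end{equation}
\item We use that $K$ is decreasing, that $K(\gamma)\geq\gamma^{-2}$, and that
$K(\gamma/t)\leq t^2K(\gamma)$ for $t\geq1$.
\end{itemize}

\subsection*{Part I: Solving the Recurrence}

For $x\in[-1,1-\kappa]$, define $F_t(x)$ and $G_t(x)$ as the coefficients of
the power series
\begin{equation}\label{eq:FG}
F(z;x)=\frac{1-k(z)}{(1-z)(1-xk(z))},\qquad G(z;x)=\frac{k(z)}{1-xk(z)}.
\end{equation}

\begin{lemma}\label{lem:filter}
The weights in \eqref{eq:weights} satisfy $\sum_\tau|k_\tau|\leq3$. For all
$x\in[-1,1-\kappa]$,
\begin{equation}\label{eq:gains}
\sum_{t\geq0}F_t(x)^2\leq\frac{cL^2}{\sqrt\kappa},\qquad
\sum_{t\geq1}G_t(x)^2\leq\frac{cL^2}{(1-x)^{3/2}}.
\end{equation}
Moreover, with $\by_*=(I-M)^{-1}\bb$, the solution of \eqref{eq:rec} satisfies
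\begin{equation}\label{eq:solved}
\by_t-\by_*=-F_t(M)\by_*+\sum_{\tau=1}^tG_\tau(M)\bxi_{t-\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(z)=z/(2-z)=\sum_{j\geq1}2^{-j}z^j$ and $u=1-\psi$, so that
$k=1-u^\alpha$. Since $1<\alpha<2$, the binomial series gives
$k=\alpha\psi-\sum_{j\geq2}a_j\psi^j$ with $a_j\geq0$, and letting
$\psi\uparrow1$ shows that $\sum_ja_j=\alpha-1$. The coefficients of each
$\psi^j$ are non-negative and sum to $1$. Hence
$\sum_\tau|k_\tau|\leq2\alpha-1\leq3$.

The M\"obius map $u$ takes the closed unit disc onto the disc with diameter
$[0,4/3]$. So for $|z|\leq1$ we have $|u|^\alpha\leq16/9$ and
$|\arg u^\alpha|\leq\alpha\pi/2$. We claim that
\begin{equation}\label{eq:sector}
|1-xk(z)|=|(1-x)+xu^\alpha|\geq\frac cL\big(1-x+|u|^\alpha\big)\qquad(|z|\leq1).
\end{equation}
If $x\leq0$, the left side is at least $1+|x|-\frac{16}9|x|\geq\frac29$, while
$1-x+|u|^\alpha\leq4$. If $x>0$, the two summands form an angle of at most
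$\alpha\pi/2$. Projecting on its bisector bounds the left side from below by
$\cos(\alpha\pi/4)(1-x+x|u|^\alpha)$. Here
$\cos(\alpha\pi/4)=\sin(\pi/(4L))\geq1/(2L)$, and $|u|^\alpha\leq2$ implies
$1-x+|u|^\alpha\leq3(1-x+x|u|^\alpha)$. This proves \eqref{eq:sector}.

Since $(1-k)/(1-z)=2u^{\alpha-1}/(2-z)$, it follows that $F$ and $G$ are
analytic in the disc and continuous on its closure. For $z=e^{i\omega}$ with
$|\omega|\leq\pi$, we have $\frac4{3\pi}|\omega|\leq|u|\leq2|\omega|$ and
$|\omega|^\alpha\geq c\,\omega^2$. Parseval's identity gives
\begin{align*}
\sum_tG_t(x)^2&\leq cL^2\int_0^\infty\frac{d\omega}{(1-x+\omega^2)^2}\leq\frac{cL^2}{(1-x)^{3/2}},\\
\sum_tF_t(x)^2&\leq cL^2\int_0^\infty\frac{\omega^{2\alpha-2}\,d\omega}{(1-x+\omega^\alpha)^2}
=\frac{cL^2}{(1-x)^{1/\alpha}}\int_0^\infty\frac{\omega^{2\alpha-2}\,d\omega}{(1+\omega^\alpha)^2}.
\end{align*}
The last integrand is at most $\min\{1,\omega^{-2}\}$. Also
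$\frac1\alpha=\frac12+\frac1{2\alpha L}$, so
$(1-x)^{-1/\alpha}\leq\kappa^{-1/\alpha}\leq e/\sqrt\kappa$. This proves
\eqref{eq:gains}.

Finally, let $Y=\sum_t\by_tz^t$ and $\Xi=\sum_t\bxi_tz^t$ as formal series.
\eqref{eq:rec} reads $Y=k\cdot(\bb/(1-z)+MY+\Xi)$, that is,
$Y=G(z;M)\big((I-M)\by_*/(1-z)+\Xi\big)$. Subtracting $\by_*/(1-z)$ and using
$(1-x)G-1=-(1-z)F$ gives \eqref{eq:solved}.
\end{proof}

\subsection*{Part II: From a Single Epoch to a Linear System Solver}

For a positive semidefinite matrix $P$, let $\Lambda(P)=\max_iP_{ii}/p_i$. We
measure the error of an epoch after multiplying it by $M$. This discounts the
noise that falls near the kernel of $M$, and keeps the dimension out of the
bounds.

\begin{lemma}\label{lem:epoch}
Let $\norm M\leq1-\kappa$ and $H=M^2(I-M)^{-3/2}$. Suppose that, for a
sufficiently large constant $c$,
\[
T\geq cL^2/\sqrt\kappa,\qquad m\geq cL^2\Lambda(H),\qquad q\geq c\,\Lambda\big((M'')^2\big).
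\]
Then the output of Algorithm \ref{alg:epoch} satisfies
$\E\norm{M(\bar\by-\by_*)}^2\leq\frac14\norm{M\by_*}^2$.
\end{lemma}

\begin{proof}
Given the batches before $t$, the vectors $\ba_{t,1},\ldots,\ba_{t,m}$ are
i.i.d., and both they and $\bff$ have mean
$\bar k_tM\bb+\sum_{\tau\leq t}k_\tau M\bh_{t-\tau}=M\by_t$. So $(\bxi_t)$ is a
martingale difference sequence. Let $Z_t=\E\norm{\bff}^2$ for an update in
batch $t$. This is finite, since the epoch has finitely many outcomes. The
index $i$ is independent of $\bff$, so for every positive semidefinite $P$,
\begin{equation}\label{eq:moment}
\E\big[\ba_{t,j}^\top P\ba_{t,j}\big]=\sum_i\frac{P_{ii}}{p_i}\E[f_i^2]\leq\Lambda(P)Z_t,
\qquad
\E\big[\bxi_t^\top P\bxi_t\big]\leq\frac{\Lambda(P)}mZ_t.
\end{equation}
Set
\[
V=\norm{M\by_*}^2,\qquad Z=\sum_{t<T}Z_t,\qquad \mathcal E=\sum_{t<T}\E\norm{M(\by_t-\by_*)}^2.
\]
We bound each of $Z$ and $\mathcal E$ in terms of the other.

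Consider an update in batch $t$ with lag $\tau$, and put $l=t-\tau$. The lag is
independent of the earlier batches. Given the lag and those batches, the vector
$M'\bh_l+M''\tilde\bh$ has mean $M\bh_l=M^2\by_l+M\bxi_l$, and total variance
at most $\frac1{qm}\sum_j\norm{M''\ba_{l,j}}^2$. By \eqref{eq:moment}, its
second moment given the lag is at most
\[
\E\norm{M^2\by_l}^2+\left(\frac{\Lambda(M^2)}m+\frac{\Lambda((M'')^2)}q\right)Z_l
~\leq~\E\norm{M\by_l}^2+\frac{Z_l}{36},
\]
where we used $M^2\preceq2^{3/2}H$. We also have $|\bar k_t|\leq3$ and
$\norm{M\bb}^2=\norm{(I-M)M\by_*}^2\leq4V$. Therefore
\[
Z_t\leq72V+6\sum_{\tau=1}^t|k_\tau|\left(\E\norm{M\by_{t-\tau}}^2+\frac{Z_{t-\tau}}{36}\right).
\]
Summing over $t<T$, and using $\sum_{t<T}\E\norm{M\by_t}^2\leq2\mathcal E+2TV$,
gives $Z\leq72TV+18(2\mathcal E+2TV)+Z/2$. Hence
\begin{equation}\label{eq:Z}
Z\leq216\,TV+72\,\mathcal E.
\end{equation}

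In the other direction, multiply \eqref{eq:solved} by $M$. The resulting terms
are orthogonal in $L^2$, by the martingale property. \eqref{eq:gains} gives
$\sum_\tau M^2G_\tau(M)^2\preceq cL^2H$. Together with \eqref{eq:moment},
\begin{align*}
\mathcal E&=\sum_{t<T}\norm{F_t(M)M\by_*}^2+\sum_{t<T}\sum_{\tau=1}^t\E\norm{MG_\tau(M)\bxi_{t-\tau}}^2\\
&\leq\frac{cL^2}{\sqrt\kappa}V+\frac{cL^2\Lambda(H)}mZ~\leq~\frac{TV}{16}+\frac Z{3456}.
\end{align*}
By \eqref{eq:Z}, $\mathcal E\leq TV/8+\mathcal E/48$, so $\mathcal E\leq TV/4$.
By convexity, $\E\norm{M(\bar\by-\by_*)}^2\leq\mathcal E/T\leq V/4$.
\end{proof}

A \emph{solver of cost $C$} for a shift $\mu$ is a procedure which, given $\bb$
and $\zeta\in(0,1/2]$, runs in time $\Ot(C\log(1/\zeta))$ and returns $\by$
with $\E\norm{\by-R_\mu\bb}^2\leq\zeta^2\norm\bb^2$.

\begin{lemma}\label{lem:solver}
Suppose we know $\beta=\mu-\sigma_1$ up to a constant factor, and we know
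positive scores $\ell_1,\ldots,\ell_D$ with
\begin{equation}\label{eq:scores}
\ell_i\geq(P_\mu)_{ii}\quad\text{for all }i,\qquad \sum_i\ell_i=\Ocal(\tr P_\mu).
\end{equation}
Then we have a solver of cost $N+\nu K(\beta)$ for $\mu$.
\end{lemma}

\begin{proof}
Choose $J$ to minimize $1+J+\norm{X-X^{[J]}}_F^2$. The minimum is at most $\nu$,
since $\sigma_1\leq1$. Let
\[
p_i=\frac{\ell_i}{2\sum_l\ell_l}+\frac{((S'')^2)_{ii}}{2\norm{S''}_F^2},
\]
or $p_i=\ell_i/\sum_l\ell_l$ if $S''=0$. We have $H=\mu^{-1/2}P_\mu$ and
$\mu\in[1/2,2]$. Hence $\Lambda(H)\leq c\sum_l\ell_l$ and
$\Lambda((M'')^2)\leq c\norm{S''}_F^2$, and both upper bounds are computable.
Take $\kappa\in[c\beta,\beta/\mu]$. By \eqref{eq:trace}, the conditions of
\lemref{lem:epoch} can be met with
\[
T=\Ot(1/\sqrt\beta),\qquad m=\Ot\big(\sqrt\beta K(\beta)\big),\qquad q=\Ocal(\nu).
\]
By Appendix \ref{app:impl}, an epoch takes time
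$\Ot(N+T^2+Tm(J+q))=\Ot(N+\nu K(\beta))$.

Start from $\by=0$, and repeatedly add to $\by$ the output of an epoch run on
the residual $\bb-(I-M)\by$. The exact solution for this residual is
$\by_*-\by$. So after $l$ epochs,
$\E\norm{M(\by-\by_*)}^2\leq4^{-l}\norm\bb^2/\kappa^2$. Return
$(\bb+M\by)/\mu$, which differs from $R_\mu\bb=(\bb+M\by_*)/\mu$ by
$M(\by-\by_*)/\mu$. It suffices to take $l=\Ocal(\log(1/(\kappa\zeta)))$.
\end{proof}

Once $\nu K(\beta)$ exceeds $N$, it is cheaper to keep using a larger shift.
The next lemma is the quadratic case of the reduction in \cite{frostig,lin}. We
include a proof for our notion of solver.

\begin{lemma}\label{lem:accel}
Let $\mu<\mu'$ be shifts whose distances $\beta,\beta'$ from $\sigma_1$ are
known up to constant factors. A solver of cost $C\geq N$ for $\mu'$ yields a
solver of cost $C\sqrt{\beta'/\beta}$ for $\mu$.
\end{lemma}

\begin{proof}
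Choose $\kappa\in[c\beta/\beta',\beta/\beta']$, and let
$\theta=(1-\sqrt\kappa)/(1+\sqrt\kappa)$. The spectrum of
$Q=(\mu'-\mu)R_{\mu'}$ lies in $[0,1-\kappa]$, and $\by_*=R_\mu\bb$ satisfies
$\by_*=R_{\mu'}\bb+Q\by_*$. Put $\by_{-2}=\by_{-1}=0$. For $t\geq0$, let
$\by_t$ be the output of the given solver, with accuracy $\zeta_0$, on
\[
\bb+(\mu'-\mu)\big((1+\theta)\by_{t-1}-\theta\by_{t-2}\big),
\]
and let $\bxi_t$ be the error of this call. Then $\mathbf d_t=\by_t-\by_*$
obeys $\mathbf d_t=Q((1+\theta)\mathbf d_{t-1}-\theta\mathbf d_{t-2})+\bxi_t$.

For $0\leq x\leq1-\kappa=4\theta/(1+\theta)^2$, the polynomial
$z^2-x(1+\theta)z+x\theta$ has non-positive discriminant, so its roots have
modulus $\sqrt{x\theta}\leq1-\sqrt\kappa$. The impulse response at time $t$
therefore has norm at most $\eta_t=(t+1)(1-\sqrt\kappa)^t$, and
$\sum_{t\geq0}\eta_t=1/\kappa$. The initial conditions act as additional inputs
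$-Q\by_*$ at time $0$ and $\theta Q\by_*$ at time $1$. Writing
$\norm\cdot_{L^2}$ for the root mean squared norm, and $\eta_{-1}=0$,
\[
\norm{\mathbf d_t}_{L^2}\leq(\eta_t+\eta_{t-1})\norm{\by_*}+\frac1\kappa\max_{l\leq t}\norm{\bxi_l}_{L^2}.
\]
Suppose that $\norm{\mathbf d_l}_{L^2}\leq2\norm{\by_*}/\kappa$ for all $l<t$.
Since $\norm\bb\leq3\norm{\by_*}$, we get
$\norm{\bxi_l}_{L^2}\leq c\zeta_0\norm{\by_*}/\kappa$ for $l\leq t$. Taking
$\zeta_0$ to be a small multiple of $\kappa^2$ gives
\[
\norm{\mathbf d_t}_{L^2}\leq\left(\eta_t+\eta_{t-1}+\tfrac14\right)\norm{\by_*}\leq2\norm{\by_*}/\kappa.
\]
By induction this holds for all $t$. After
$t=\Ocal(\kappa^{-1/2}\log(2/\kappa))$ steps, we thus have
$\norm{\mathbf d_t}_{L^2}\leq\norm{\by_*}/2$. Restarting on the residual
$\Ocal(\log(2/(\beta\zeta)))$ times gives accuracy $\zeta$.
\end{proof}

\subsection*{Part III: Finding the Shifts and the Sampling Probabilities}

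\begin{lemma}\label{lem:estimate}
Given a solver of cost $C\geq N$ for $\mu$, we can compute in time $\Ot(C)$
positive numbers $\hat\beta,\varphi_1,\ldots,\varphi_D$ such that, with
probability at least $1-\delta'$,
\[
\frac\beta4\leq\hat\beta\leq\frac\beta2,\qquad
(S^2R_\mu^2)_{ii}\leq\varphi_i\leq32\left((S^2R_\mu^2)_{ii}+\frac1D\right)\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $l=\lceil c\log(D/\delta')\rceil$ and $\zeta'=(\delta'/D)^c$, for large
constants $c$. We make $2l$ calls to the solver, with accuracy
$\zeta'\sqrt{\delta'/(6l)}$. By Markov's inequality, with probability at least
$1-\delta'/3$, every call errs by at most $\zeta'$ times the norm of its input.

Draw a standard Gaussian $\bw$. With probability at least $1-\delta'/3$, we have
$|\inner{\bw,\bv}|\geq c\delta'$ and $\norm\bw\leq c\sqrt{D/\delta'}$. Apply
the solver $l$ times in succession, obtaining $\bw'$. By induction on the
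number of calls,
\[
\beta^l\norm{\bw'-R_\mu^l\bw}\leq\big((1+\beta\zeta')^l-1\big)\norm\bw\leq3l\zeta'\norm\bw.
\]
Since $|\inner{\bw,\bv}|\leq\beta^l\norm{R_\mu^l\bw}\leq\norm\bw$, it follows
that $c\delta'\leq\beta^l\norm{\bw'}\leq c\sqrt{D/\delta'}$. By the choice of
$l$, $\norm{\bw'}^{-1/l}\in[3\beta/4,3\beta/2]$. We let $\hat\beta$ be one
third of this number.

Next draw independent standard Gaussians $\bw_1,\ldots,\bw_l$. For fixed $i$,
the numbers $(SR_\mu\bw_j)_i$ are independent centered Gaussians of variance
$(S^2R_\mu^2)_{ii}$. By the chi-squared tail bound, with probability at least
$1-\delta'/3$, their root mean square is within a factor $2$ of their standard
deviation for every $i$, and also $\zeta'\norm{\bw_j}\leq D^{-1/2}$ for every
$j$. Let $o_i$ be the root mean square computed with the solver in place of
$R_\mu$. As $\norm S\leq1$, it differs from the exact one by at most
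$D^{-1/2}$. So $\varphi_i=4(o_i+D^{-1/2})^2$ has the required properties.
\end{proof}

The $3/2$ power of the resolvent is comparable to a weighted sum of squared
resolvents at larger shifts. This is what allows each round of Algorithm
\ref{alg:main} to obtain its scores from the previous rounds.

\begin{lemma}\label{lem:chain}
Let $C_\gamma=\sqrt{\gamma/g}\,(N+\nu K(\gamma))$. With probability at least
$1-c\delta'\log(4/g)$, the loop of Algorithm \ref{alg:main} ends in time
$\Ot(C_\gamma)$, with a solver of cost $C_\gamma$ for a shift satisfying
$\beta\leq g/12$.
\end{lemma}

\begin{proof}
Write $\beta_j=\mu_j-\sigma_1$. In round $0$, we have $\beta_0\in[1,3/2]$ and
$P_{\mu_0}\preceq S^2\preceq3^{3/2}P_{\mu_0}$. So the scores
$\ell_i=(S^2)_{ii}$, which take time $\Ocal(N)$ to compute, satisfy
\eqref{eq:scores}.

Consider a round $j\geq1$, and assume that the conclusion of
\lemref{lem:estimate} held in all earlier rounds. Then for $l<j$,
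\begin{equation}\label{eq:ratio}
\tfrac12\beta_l\leq\beta_{l+1}\leq\tfrac34\beta_l,\qquad
\hat\beta_l\leq\beta_{l+1}\leq3\hat\beta_l.
\end{equation}
In particular, $\beta_j$ is known up to a constant factor, and $\beta_j>g/48$
because the loop has not ended. We claim that for all $x\in[0,2]$,
\begin{equation}\label{eq:dyadic}
\frac1{18(\beta_j+x)^{3/2}}\leq\sum_{l<j}\frac{\sqrt{\beta_l}}{(\beta_l+x)^2}\leq\frac c{(\beta_j+x)^{3/2}}.
\end{equation}
Put $t=\beta_j+x$. The $l$-th term is at most
$\sqrt{\beta_l}/\max\{\beta_l,t\}^2$. By \eqref{eq:ratio}, the terms with
$\beta_l\leq t$ and those with $\beta_l>t$ are each dominated by a geometric
series with sum $\Ocal(t^{-3/2})$. For the lower bound, note that
$\beta_{j-1}/2\leq t\leq4\beta_0$. So some $l<j$ has $\beta_l\in[t/4,2t]$, and
its term is at least $(\sqrt t/2)/(3t)^2$.

Apply \eqref{eq:dyadic} to the eigenvalues $x$ of $\sigma_1I-S$. It shows that
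$\sum_{l<j}\sqrt{\beta_l}\,S^2R_{\mu_l}^2$ lies between $P_{\mu_j}/18$ and
$cP_{\mu_j}$ in the semidefinite order. If $\varphi_i^{(l)}$ are the estimates
from round $l$, the scores
\[
\ell_i=36\sum_{l<j}\hat\beta_l^{1/2}\,\varphi_i^{(l)}
\]
therefore satisfy \eqref{eq:scores}. Indeed, the terms $1/D$ add only
$\Ocal(1)$ to $\sum_i\ell_i$, and $\tr P_{\mu_j}\geq c$.

Let $j_*$ be the first round with $\hat\beta_{j_*}\leq\gamma/48$. For
$j\leq j_*$ we have $\beta_j>\gamma/48$, so \lemref{lem:solver} gives a solver
of cost $N+\nu K(\gamma)$. For $j>j_*$, we apply \lemref{lem:accel} with
$\mu'=\mu_{j_*}$. Since $\beta_{j_*}\leq\gamma/12$ and $\beta_j>g/48$, the cost
is $C_\gamma$. In both cases \lemref{lem:estimate} applies in round $j$, which
continues the induction. By \eqref{eq:ratio} there are $\Ocal(\log(4/g))$
rounds, and in the last one $\beta_j\leq4\hat\beta_j\leq g/12$. A union bound
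over the rounds completes the proof.
\end{proof}

\subsection*{Part IV: Convergence to the Leading Eigenvector}

Let $\mu$ be the final shift. Since $\beta\leq g/12\leq(\sigma_1-\sigma_2)/3$,
the matrix $\beta R_\mu$ fixes $\bv$ and has norm at most $1/4$ on $\bv^\perp$.

Consider one step from a unit vector $\bw$ at angle $\vartheta<\pi/2$ from the
line through $\bv$. Let $\hat\sigma=\bw^\top S\bw\leq\sigma_1$. The new vector,
before normalization, is
\[
\bw+R_\mu(S-\hat\sigma I)\bw+\bxi=\chi\,\beta R_\mu\bw+\bxi,\qquad\chi=\frac{\mu-\hat\sigma}\beta\geq1,
\]
where $\bxi$ is the error of the solver. The Rayleigh quotient minimizes the
residual, so
$\norm{(S-\hat\sigma I)\bw}\leq\norm{(S-\sigma_1I)\bw}\leq2\sin\vartheta$. With
accuracy $\zeta$, we thus have $\E[\norm\bxi\mid\bw]\leq2\zeta\sin\vartheta$.

Call the step \emph{bad} if $\norm\bxi>\frac14\cos\vartheta$. Given $\bw$, this
has probability at most $8\zeta\tan\vartheta$. If the step is not bad, the new
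angle satisfies
\[
\tan\vartheta'\leq\frac{\frac\chi4\sin\vartheta+\norm\bxi}{\frac{3\chi}4\cos\vartheta}
\leq\frac13\tan\vartheta+\frac{4\norm\bxi}{3\cos\vartheta}.
\]
For $\zeta\leq1/16$, the right side has conditional expectation at most
$\frac12\tan\vartheta$.

With probability at least $1-\delta'$, the random starting point has
$\tan\vartheta_0\leq B:=c\sqrt D/\delta'$. Condition on this, and take
$\zeta=\delta'/(16B)$. Let $U_t=\tan\vartheta_t$ if none of the first $t$ steps
is bad, and $U_t=0$ otherwise. Then $\E U_t\leq2^{-t}B$. The probability that a
bad step ever occurs is at most $\sum_t8\zeta\,\E U_t\leq\delta'$. We stop after
$t=\lceil\log_2(2B/(\delta'\sqrt\epsilon))\rceil$ steps. By Markov's inequality,
$U_t\leq\sqrt\epsilon/2$ with probability at least $1-\delta'$.

On these events, the last iterate is a multiple of $\bv+\mathbf d$ with
$\norm{\mathbf d}\leq\sqrt\epsilon/2$. The first $d$ coordinates of
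$\bv+\mathbf d$ are within distance $\sqrt\epsilon/2$ of $\bv_1/\sqrt2$. So they
form a non-zero vector whose angle with $\bv_1$ has sine at most
$\sqrt{\epsilon/2}$, and the output is accurate enough. As $\zeta$ does not
depend on $\epsilon$, Algorithm \ref{alg:main} takes total time
$\Ot(C_\gamma\log(2/\epsilon))$.

It remains to choose $\gamma$. We interleave one copy of Algorithm
\ref{alg:main} for each $\gamma\in\{g,2g,4g,\ldots\}\cap[g,1]$, and return the
output of the first copy to finish. By the choice of $\delta'$, with probability
at least $1-\delta$ all the copies are correct and obey their time bounds.
Rounding $\gamma$ down to this grid increases $C_\gamma$ by a factor of at most
$4$. This gives \eqref{eq:main}. \qed

\section{Discussion}

\thmref{thm:main} shows that the quadratic dependence on the eigengap in
variance-reduced PCA needs to be paid only for eigenvalues within a few gaps of
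the top. An eigenvalue at relative distance $\Delta\geq g$ costs
$g^{-1/2}\Delta^{-3/2}$ updates, weighted by its size relative to $s_1$. No warm
start or bound on individual data points is required.

The result has limits. It concerns a new algorithm, so it does not sharpen the
analysis of the VR-PCA iteration itself. If a constant fraction of the trace
lies within $\Ocal(\lambda)$ of $s_1$, then $K(g)$ is of order $\rho/g^2$. Thus
we reach the $1/\lambda$ rate suggested in \cite{shamir15}, and go below it,
under conditions such as that of Corollary \ref{cor:density}, and not for all
matrices. Our bounds also carry more logarithmic factors than the earlier ones,
and we have not tested the algorithm numerically.

Two questions seem natural. The first is whether \eqref{eq:main} is optimal for
every spectrum in a suitable model of computation. Appendix \ref{app:lower}
shows that no other choice of weights improves the exponent $3/2$ in
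\lemref{lem:filter}, but this is not a lower bound for PCA. The second is
whether several leading eigenvectors can be computed with a comparable
dependence on the spectrum.

\appendix

\section{Implementing an Epoch in Time $\Ot(N+T^2+Tm(J+q))$}\label{app:impl}

Sorting each column by magnitude lets us choose $J$ and form $S'$ and $S''$ in
time $\Ot(N)$. We store sparse vectors and matrices in sorted order, so that any
entry can be found by binary search. The weights $k_1,\ldots,k_T$ take
$\Ocal(T^2)$ operations, since $1-k(z)=(1-z)^\alpha(1-z/2)^{-\alpha}$ is a
product of two binomial series. The lag $\tau$ and the index $i$ are drawn by
binary search in tables of cumulative probabilities.

An update needs three numbers.
\begin{itemize}
\item The coordinate $(M\bb)_i$ was computed at the start of the epoch.
\item The coordinate $(M''\tilde\bh)_i$ involves $q$ entries of $M''$, because
$\tilde\bh$ is a mean of $q$ vectors with one non-zero coordinate each.
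\item For $(M'\bh_{t-\tau})_i$ there are two cases. If $i>d$, then row $i$ of
$M'$ has at most $J$ non-zeros, and we look up the matching coordinates of
$\bh_{t-\tau}$. For $i\leq d$, we store the first $d$ coordinates of $M'\bh_l$
in sparse form at the end of each batch $l$. They are a combination of at most
$m$ columns of $X^{[J]}$, so this costs $\Ot(mJ)$ per batch.
\end{itemize}
Finally, $\bar\by$ is a combination of $\bb$ and the $Tm$ vectors $\ba_{t,j}$,
and is assembled in time $\Ocal(D+Tm)$.

\section{Other Weights Do Not Improve the Exponent $3/2$}\label{app:lower}

The number of updates in an epoch is governed by the product of the two bounds
in \eqref{eq:gains}. This product is optimal up to a factor $\Ocal(L^4)$, at
every $x$ simultaneously.

\begin{proposition}
Let $0<\kappa\leq1/4$, let $k(z)=\sum_{\tau\geq1}k_\tau z^\tau$ be any real
formal power series, and define $F,G$ by \eqref{eq:FG}. Suppose that
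$\sum_tF_t(x)^2\leq T$ for all $x\in[0,1-\kappa]$. Then for all
$x\in[-1,1-\kappa]$,
\[
T\sum_tG_t(x)^2\geq\frac c{\sqrt\kappa\,(1-x)^{3/2}}.
\]
\end{proposition}

\begin{proof}
We have $T\geq F_0(0)^2=1$. For each $x\in[0,1-\kappa]$, the function
$F(\cdot\,;x)$ is analytic in the unit disc, and the case $x=0$ shows that $k$
is analytic there too. The identity $(1-z)(1-xk)F=1-k$ then rules out $xk(z)=1$
for these $x$. So $W=1-(1-\kappa)k$ omits $(-\infty,0]$, and $\sqrt W$ is
analytic with positive real part.

Let $z_0=1-1/(4T)$. By Cauchy--Schwarz,
$|F(z_0;1-\kappa)|\leq\sqrt{T/(1-z_0)}$, and hence $|1-k(z_0)|\leq W(z_0)/2$.
Since $W=\kappa+(1-\kappa)(1-k)$, this gives $W(z_0)\leq2\kappa$. For
$z\in[0,z_0]$, Harnack's inequality for $\operatorname{Re}\sqrt W$ gives
\[
\sqrt{W(z)}\leq\frac{(1+z_0)(1-z)}{(1-z_0)(1+z)}\sqrt{W(z_0)}\leq8T(1-z)\sqrt{2\kappa}.
\]
Fix $x\in[-1,1-\kappa]$ and put $b=\min\{1-x,1/4\}\geq\kappa$. As $W(0)=1$,
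there is a point $z\in[0,z_0]$ with $W(z)=2b$. At this point
$1-z\geq\sqrt{b/\kappa}/(8T)$ and $k(z)\in[1-2b,1]$. Therefore $k(z)\geq1/2$
and $0<1-xk(z)\leq3(1-x)$. If $\sum_tG_t(x)^2$ is infinite there is nothing to
prove. Otherwise, Cauchy--Schwarz gives
\[
\sum_tG_t(x)^2\geq(1-z)\,G(z;x)^2\geq\frac{\sqrt{b/\kappa}}{288\,T(1-x)^2},
\]
and the claim follows from $b\geq(1-x)/8$.
\end{proof}

\end{document}
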